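\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Conditional Rate-Distortion-Perception Coding Without Soft Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Niu, G\"und\"uz, Bai, and Han gave rate-distortion-perception regions for a finite-alphabet memoryless source when both terminals share side information and a limited amount of randomness. We give an elementary proof of their coding theorem that uses no random codebook, likelihood encoder, or soft covering lemma. A greedy rule builds a code in which no output is much more likely than it should be, and Marton's letter-by-letter coupling then makes the output exactly i.i.d. The same greedy code serves both the empirical and the strong perceptual constraint. As in the original theorem, the converse for strong perception assumes that the output and the side information are jointly i.i.d. One degenerate case of the original achievability claim is excluded, and we show by a binary example that the claim is false in that case.
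\end{abstract}

\section{Introduction}\label{sec:intro}
Learned compression systems are expected to produce reconstructions that look like genuine data, in addition to being close to their input. Blau and Michaeli \cite{blau} model this demand as a constraint on the law of the reconstruction. Niu, G\"und\"uz, Bai, and Han \cite{niu} study the resulting trade-off with common side information and rate-limited common randomness. They measure perception by total variation, either between types (\emph{empirical perception}) or between the laws of whole blocks (\emph{strong perception}).

For strong perception with limited common randomness, the proofs we know of follow Cuff's analysis of channel synthesis \cite{cuff}. This includes the proofs of Saldi, Linder, and Y\"uksel \cite{saldi} and Wagner \cite{wagner} without side information, and those of \cite{niu} and of Hamdi, Wagner, and G\"und\"uz \cite{hwg} with it; see the survey \cite{survey}. One first proves a soft covering lemma, which says that a random codebook reproduces a product law at the output of a channel. One applies it twice, to the source and to the reconstruction, in an idealized system. One then transfers the conclusions to the real system through the likelihood encoder, and selects a codebook that meets all requirements together. An account that avoids soft covering appears in \cite{hussein}, but it is offered as a sketch. For empirical perception, \cite{niu} also relies on \cite{cpc} to remove the common randomness.

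Our proof needs none of these steps, because the code does not have to approximate the product law. It is enough that no output be more than $B$ times too likely, with $\frac1n\log B$ small. This one-sided bound can be enforced greedily: add messages one at a time, and stop using an output once it has received $1/\delta$ times its share. The outputs so retired have total share at most $\delta$, so a union bound always supplies the next message. The decoder then corrects a small fraction of the letters. The tools are the weak law of large numbers and the inequalities of Markov and Pinsker.

The ingredients have precedents. Enlarging a code until it cannot be enlarged is Feinstein's method \cite{feinstein}, which is applied to lossy compression in \cite{ck}. The correction is Marton's coupling \cite{marton}. The closest earlier argument is that of \cite[Theorem~7]{saldi0}, where an output of sublinear relative entropy is corrected by a coupling; there the common randomness is unlimited and carries an entire random codebook. Approximation up to a multiplicative factor is studied with random codes in \cite{egamma}, and resolvability codes are built deterministically by multiplicative weights in \cite{tw}. What we add is the retirement rule, which gives the bound needed for the coupling under the constraint on common randomness. Our converse is the standard one \cite{cuff,wagner,niu}, written out for completeness.

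We work in the setting of \cite{niu}, with finite alphabets and bounded distortion. We prove its converse as stated, which for strong perception assumes jointly i.i.d.\ output and side information. We prove its achievability theorem except in one case: the perception level is below $1$, and some optimal test channel of the ordinary conditional rate-distortion problem preserves the source law. Sec.~\ref{sec:discussion} shows that the theorem can fail in that case.

\section{Problem Setup and Main Result}\label{sec:setup}
The pairs $(X_t,Z_t)$ are i.i.d.\ with law $P_{XZ}$ on a finite set $\mathcal X\times\mathcal Z$. We write $[m]=\{1,\ldots,\lfloor m\rfloor\}$, $p^n$ for the $n$-fold product of a law $p$, and $\hat P_{x^n}$, $\hat P_{x^n,y^n}$ for types. A distortion measure $D:\mathcal X^2\to[0,d_{\max}]$ is extended to blocks by averaging over the letters, and $\dtv(p,q)=\max_A|p(A)-q(A)|$. Rates and mutual informations are in bits, and the relative entropy $\KL$ is in nats. All tuples $(R,R_0,\Delta,\Pi)$ are nonnegative. The following definitions are those of \cite{niu}.

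\begin{defn}
In an $(n,2^{nR},2^{nR_0})$ code, the common randomness $K$ is uniform on $[2^{nR_0}]$ and independent of $(X^n,Z^n)$. The encoder maps $(X^n,Z^n,K)$ to $M\in[2^{nR}]$, and the decoder maps $(M,Z^n,K)$ to $Y^n\in\mathcal X^n$. Both may use private randomness.
\end{defn}

\begin{defn}\label{def:ach}
A tuple $(R,R_0,\Delta,\Pi)$ is \emph{achievable} if, for each $\epsilon>0$ and all large $n$, some $(n,2^{n(R+\epsilon)},2^{n(R_0+\epsilon)})$ code has $\E D(X^n,Y^n)\le\Delta+\epsilon$ and meets the relevant constraint:
\begin{align*}
\E\,\dtv(\hat P_{X^n},\hat P_{Y^n})&\le\Pi+\epsilon &&\text{(empirical perception)},\\
\dtv(P_{X^n},P_{Y^n})&\le\Pi+\epsilon &&\text{(strong perception)}.
\end{align*}
\end{defn}

Put $\tau(p,q)=\limsup_n\dtv(p^n,q^n)$. Let $f(\Delta)$ be the infimum of $\tau(P_X,P_Y)$ over the channels $P_{Y|XZ}$ that minimize $I(X;Y|Z)$ subject to $\E D(X,Y)\le\Delta$.

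\begin{defn}
Each region below consists of the tuples for which some $(U,Y)$, with $Y\in\mathcal X$, satisfies
\begin{equation}\label{eq:adm}
X\perp Y\mid U,Z,\qquad \E D(X,Y)\le\Delta,
\end{equation}
together with the listed conditions:
\begin{align*}
\cR^{(e)}:\quad & R>I(X;Y|Z),\quad \Pi\ge\dtv(P_X,P_Y);\\
\cR^{(s)-}:\quad & R>I(X;U|Z),\quad R+R_0>I(Y;U|Z),\\
& R_0>0,\quad \tau(P_X,P_Y)\le\Pi<f(\Delta);\\
\cR^{(s)+}:\quad & R>I(X;Y|Z),\quad \Pi\ge f(\Delta).
\end{align*}
Finally, $\cR^{(s)}=\cR^{(s)-}\cup\cR^{(s)+}$.
\end{defn}

In \cite{niu} the strict rate inequalities are written with an arbitrary margin $\gamma>0$. By Property~2 below, $\tau(p,q)$ is $0$ if $p=q$ and $1$ otherwise. If the distortion $\Delta$ is feasible, a minimizing channel exists by compactness, so $f(\Delta)\in\{0,1\}$. In particular, the conditions of $\cR^{(s)-}$ force $P_Y=P_X$.

\begin{thm}[Achievability]\label{thm:ach}
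\leavevmode
\begin{enumerate}
\item[(a)] Every tuple in $\cR^{(e)}$ is achievable for empirical perception.
\item[(b)] Every tuple in $\cR^{(s)+}$ with $\Pi\ge1$ is achievable for strong perception.
\item[(c)] Every tuple in $\cR^{(s)-}$ is achievable for strong perception. More generally, if $(U,Y)$ satisfies \eqref{eq:adm} and
\begin{equation}\label{eq:rates}
R\ge I(X;U|Z),\quad R+R_0\ge I(Y;U|Z),
\end{equation}
then the rate and distortion requirements of Definition~\ref{def:ach} can be met with $(Y^n,Z^n)\sim P_{YZ}^n$ exactly.
\end{enumerate}
\end{thm}

\begin{thm}[Converse]\label{thm:conv}
A tuple that is achievable for empirical perception lies in $\mathrm{cl}(\cR^{(e)})$. A tuple that is achievable for strong perception, by codes whose pairs $(Y_t,Z_t)$ are i.i.d., lies in $\mathrm{cl}(\cR^{(s)})$.
\end{thm}

These statements contain Theorems~2.1 and~2.2 of \cite{niu}, apart from the condition $\Pi\ge1$ in (b). That condition is automatic when $f(\Delta)=1$. When $f(\Delta)=0$ it cannot be dropped, by Proposition~\ref{prop:counter}. The rate-distortion-perception functions of \cite{niu} follow unchanged.

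\begin{cor}\label{cor:rdp}
For empirical perception, the least achievable rate is the infimum of $I(X;Y|Z)$ subject to $\E D(X,Y)\le\Delta$ and $\dtv(P_X,P_Y)\le\Pi$. For strong perception with unlimited $R_0$, the same infimum with $\tau$ in place of $\dtv$ is an upper bound. It is exact among codes with i.i.d.\ pairs $(Y_t,Z_t)$.
\end{cor}

\section{Preliminary Results}\label{sec:prelim}
Total variation is a jointly convex metric, and it does not increase on passing to marginals. We use three more facts about laws $p,q$ on a finite set.

\emph{Property 1.} Some channel turns an input of law $q$ into an output of law $p$, and alters the input with probability $\dtv(p,q)$. Indeed, keep the input $a$ with probability $\min\{1,p(a)/q(a)\}$, and otherwise draw from the normalization of $(p-q)^+$.

\emph{Property 2.} If $\theta=\dtv(p,q)>0$, then $\dtv(p^n,q^n)\ge1-2/(n\theta^2)$. Indeed, take $A$ with $p(A)-q(A)=\theta$. By Chebyshev's inequality, under either product law the frequency of $A$ misses its mean by $\theta/2$ or more with probability at most $1/(n\theta^2)$.

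\emph{Property 3} (Pinsker's inequality \cite{ck}). $2\dtv(p,q)^2\le\KL(q\|p)$.

\begin{lem}[Marton's coupling \cite{marton}]\label{lem:marton}
Let $(Y^n,Z^n)$ have a law $Q$ with $Q\le B\,P_{YZ}^n$ pointwise and $Z^n\sim P_Z^n$. From $(Y^n,Z^n)$ and private randomness one can generate $\tilde Y^n$ such that $(\tilde Y^n,Z^n)\sim P_{YZ}^n$ and
\[
\frac1n\sum_{t=1}^n\Pr\{\tilde Y_t\ne Y_t\}\le\sqrt{\frac{\ln B}{2n}}.
\]
\end{lem}
\begin{IEEEproof}
Let $q_t$ be the law of $Y_t$ given $(Y^{t-1},Z^n)$, and let $p_t=P_{Y|Z}(\cdot|Z_t)$. Obtain $\tilde Y_t$ from $Y_t$ by the channel of Property~1 from $q_t$ to $p_t$, using fresh randomness. Given $(Y^{t-1},\tilde Y^{t-1},Z^n)$, the letter $Y_t$ still has law $q_t$, so $\tilde Y_t$ has law $p_t$. Hence $(\tilde Y^n,Z^n)\sim P^n_{YZ}$. By Jensen's inequality, Property~3 and the chain rule,
\begin{align*}
\Big(\frac1n\sum_t\E\,\dtv(p_t,q_t)\Big)^2
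&\le\frac1{2n}\sum_t\E\,\KL(q_t\|p_t)\\
&=\frac{\KL(Q\|P^n_{YZ})}{2n}\le\frac{\ln B}{2n}.
\end{align*}
\end{IEEEproof}

\section{Achievability}\label{sec:ach}
Fix a law $P_{XYZU}$ that extends $P_{XZ}$ and has $X\perp Y\mid U,Z$. Write $I_X=I(X;U|Z)$, $I_Y=I(Y;U|Z)$, and
\[
\rho(x^n,y^n)=\dtv(\hat P_{x^n,y^n},P_{XY}).
\]
All three parts of Theorem~\ref{thm:ach} use the following code.

\begin{lem}[Greedy code]\label{lem:greedy}
Let $0<\delta<1$. For all large $n$ and every integer $L\ge1$, there is a code with $K$ uniform on $[L]$ and at most $1+2^{n(I_X+\delta)}/\delta$ messages, such that $\E\rho(X^n,Y^n)\le4\delta$ and the law $Q$ of $(Y^n,Z^n)$ satisfies
\[
Q\le B\,P_{YZ}^n,\qquad B=\frac1\delta\Big(2+\frac{2^{n(I_Y-I_X+2\delta)}}{L}\Big).
\]
\end{lem}
\begin{IEEEproof}
In this proof $x,y,z,u$ are $n$-sequences, $P$ denotes $P^n_{XYZU}$ and its marginals and conditionals, and $(\bm X,\bm Y,\bm Z,\bm U)\sim P$ is independent of $K$. Call $x$ \emph{typical} for $(u,z)$ if $P(x|z)>0$ and
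\begin{gather}
2^{n(I_X-\delta)}\le\frac{P(x|u,z)}{P(x|z)}\le2^{n(I_X+\delta)},\label{eq:tx}\\
\sum_yP(y|u,z)\,\rho(x,y)\le\delta^2.\label{eq:td}
\end{gather}
Call $y$ \emph{typical} for $(u,z)$ if
\begin{equation}\label{eq:ty}
P(y|u,z)\le2^{n(I_Y+\delta)}P(y|z).
\end{equation}
By the law of large numbers, \eqref{eq:tx} and \eqref{eq:ty} hold with $P$-probability tending to one, and $\E\rho(\bm X,\bm Y)\to0$. By conditional independence, this expectation is the mean of the left side of \eqref{eq:td}. So \eqref{eq:td} also holds with probability tending to one, by Markov's inequality. Take $n$ so large that $\bm X$ and $\bm Y$ are both typical for $(\bm U,\bm Z)$ with probability at least $1-\delta$.

\paragraph*{Construction}
We add messages one at a time. Let $A$ be the set of encoder inputs $(x,z,k)$ that have no message yet. Let $W(y,z)$ be the probability, under the code built so far, that the input lies outside $A$ and $(Y^n,Z^n)=(y,z)$. Initially $A$ contains all inputs and $W=0$. Call $(y,z)$ \emph{retired} if $W(y,z)>P(y,z)/\delta$. Since $W$ has total mass at most one, the retired pairs have $P$-probability at most $\delta$.

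Suppose that $\Pr\{(\bm X,\bm Z,K)\in A\}>3\delta$. For each $(u,z,k)$ put
\begin{align*}
S&=\{x\text{ typical for }(u,z):\ (x,z,k)\in A\},\\
G&=\{y\text{ typical for }(u,z):\ (y,z)\text{ not retired}\}.
\end{align*}
With these sets evaluated at $(\bm U,\bm Z,K)$, the union bound gives $\Pr\{\bm X\in S,\bm Y\in G\}>3\delta-\delta-\delta=\delta$. By conditional independence, some $(u,z,k)$ with $P(z)>0$ therefore has
\begin{equation}\label{eq:rect}
P(S|u,z)\,P(G|u,z)>\delta,
\end{equation}
and so both factors exceed $\delta$. Choose the first positive integer $m$ not yet used as a message for this $(z,k)$. Given $(z,k)$, the encoder sends $m$ when $x\in S$, and the decoder answers $m$ with a sample of $P(y|u,z)$ conditioned on $G$.

Update $A$ and $W$, and repeat. The finite set $A$ shrinks at each step, so eventually its probability is at most $3\delta$. The inputs still in $A$ get one extra message, which the decoder answers with a sample of $P(y|z)$.

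\paragraph*{Rate}
Using \eqref{eq:tx} for each $x\in S$ and summing gives
\begin{equation}\label{eq:cell}
\delta\,2^{-n(I_X+\delta)}<P(S|z)\le2^{-n(I_X-\delta)}.
\end{equation}
The sets $S$ chosen for one pair $(z,k)$ are disjoint, so there are at most $2^{n(I_X+\delta)}/\delta$ of them.

\paragraph*{Fidelity}
For an input with $x\in S$, the mean of $\rho(x,Y^n)$ is at most $\delta^2/P(G|u,z)\le\delta$ by \eqref{eq:td}. The extra message contributes at most $3\delta$ to $\E\rho(X^n,Y^n)$.

\paragraph*{Output law}
A step increases $W(y,z)$ only for its own $z$ and for $y\in G$, hence only where $W(y,z)\le P(y,z)/\delta$. By \eqref{eq:ty}, \eqref{eq:rect} and \eqref{eq:cell}, the increase is
\[
\frac{P(z)P(S|z)}{L}\cdot\frac{P(y|u,z)}{P(G|u,z)}
\le\frac{2^{n(I_Y-I_X+2\delta)}}{\delta L}\,P(y,z).
\]
So $W(y,z)$ never exceeds $P(y,z)/\delta$ by more than this bound. The extra message adds at most $P(y,z)$, and $Q\le B\,P^n_{YZ}$ follows.
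\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
Given $\epsilon>0$, take $\delta$ small and then $n$ large. For all $x^n,y^n$,
\begin{align}
D(x^n,y^n)&\le\E D(X,Y)+d_{\max}\,\rho(x^n,y^n),\label{eq:dist}\\
\dtv(\hat P_{x^n},\hat P_{y^n})&\le\dtv(P_X,P_Y)+2\rho(x^n,y^n).\label{eq:perc}
\end{align}

For (a) and (b), apply Lemma~\ref{lem:greedy} with $U=Y$ and $L=1$. The code has at most $2^{n(R+2\delta)}$ messages, and its distortion is at most $\Delta+4\delta d_{\max}$ by \eqref{eq:dist}. In (a), its empirical perception is at most $\Pi+8\delta$ by \eqref{eq:perc}. In (b), the perceptual constraint holds for every code.

For (c), let $K$ take $L_0\ge2^{nR_0}/2$ values. As in \cite[Corollary~1]{wagner}, spare rate can be turned into common randomness: the encoder privately draws a uniform $K'\in[L_1]$, where $L_1=\lceil2^{n(R-I_X)}\rceil$, and sends it. Apply Lemma~\ref{lem:greedy} with $(K,K')$ as the common randomness. Counting $K'$, the number of messages is at most
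\[
L_1\big(1+2^{n(I_X+\delta)}/\delta\big)\le2^{n(R+2\delta)}.
\]
By \eqref{eq:rates}, $L=L_0L_1\ge2^{n(I_Y-I_X)}/2$. Thus $B\le(4/\delta)2^{2n\delta}$, and $\ln B\le2n\delta$ for large $n$. Let the decoder pass its output through Lemma~\ref{lem:marton}. The new output and $Z^n$ have joint law $P_{YZ}^n$, and the distortion is at most $\Delta+(4\delta+\sqrt\delta)\,d_{\max}$. For a tuple in $\cR^{(s)-}$ we have $P_Y=P_X$, so the strong perception loss is zero.
\end{IEEEproof}

\section{Converse}\label{sec:conv}
Consider any $(n,2^{n(R+\epsilon)},2^{n(R_0+\epsilon)})$ code. Let $T$ be uniform on $[n]$ and independent of everything else, and put
\[
U=(M,K,T,Z^{T-1},Z_{T+1}^n).
\]
Then $(X_T,Z_T)\sim P_{XZ}$ and $\E D(X_T,Y_T)=\E D(X^n,Y^n)$. The pair $(U,Z_T)$ consists of $T$ and everything the decoder sees, so $X_T\perp Y_T\mid U,Z_T$. If $V^n$ is $X^n$ or $Y^n$, and the pairs $(V_t,Z_t)$ are i.i.d., then
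\begin{align*}
I(V^n;M,K|Z^n)&\ge nH(V_T|Z_T)-\sum_tH(V_t|M,K,Z^n)\\
&=nI(V_T;U|Z_T).
\end{align*}
For $V^n=X^n$, the left side equals $I(X^n;M|K,Z^n)\le H(M)$. For $V^n=Y^n$, it is at most $H(M,K)$. With data processing, this gives
\begin{align}
I(X_T;Y_T|Z_T)\le I(X_T;U|Z_T)&\le R+\epsilon,\label{eq:c1}\\
I(Y_T;U|Z_T)&\le R+R_0+2\epsilon,\label{eq:c2}
\end{align}
where \eqref{eq:c2} requires the pairs $(Y_t,Z_t)$ to be i.i.d.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Take codes as in Definition~\ref{def:ach}. For empirical perception, the laws of $X_T$ and $Y_T$ are the means of the two types. Convexity gives $\dtv(P_X,P_{Y_T})\le\Pi+\epsilon$, so $(R+2\epsilon,R_0,\Delta+\epsilon,\Pi+\epsilon)\in\cR^{(e)}$ by \eqref{eq:c1}. Now let $\epsilon\to0$.

For strong perception, choose $\epsilon<1-\Pi$ if $\Pi<1$, and put $\Delta'=\Delta+\epsilon+\epsilon d_{\max}$. It suffices to show that
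\[
(R+2\epsilon,\ R_0+\epsilon,\ \Delta',\ \Pi)\in\cR^{(s)}.
\]
If $\Pi\ge f(\Delta')$, this tuple lies in $\cR^{(s)+}$ by \eqref{eq:c1}. Otherwise $\Pi<f(\Delta')\le1$. Since $Y^n$ is i.i.d., $\dtv(P_X^n,P_{Y_T}^n)\le\Pi+\epsilon<1$, and Property~2 gives $\dtv(P_X,P_{Y_T})\le\epsilon$ for large $n$. Use Property~1 to turn $Y_T$ into $Y'\sim P_X$. Replacing $Y_T$ by $Y'$ preserves the conditional independence, \eqref{eq:c1} and \eqref{eq:c2}, and adds at most $\epsilon d_{\max}$ to the distortion. Hence $(U,Y')$ places the tuple in $\cR^{(s)-}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:rdp}]
The upper bounds are parts (a) and (c) of Theorem~\ref{thm:ach}, with $U=Y$ in (c). For the lower bounds, note that \eqref{eq:c1} does not depend on the size of $K$. Take the variable $Y_T$ above, or $Y'$ in the case of strong perception with $\Pi<1$. Along some sequence $\epsilon\to0$, its joint law with $(X_T,Z_T)$ converges. By continuity, the limit meets the stated constraints and has $I(X;Y|Z)\le R$.
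\end{IEEEproof}

\section{When Perception Is Unconstrained}\label{sec:discussion}
For $\Pi\ge1$ the strong constraint is void, and the problem is ordinary conditional rate-distortion coding. Theorem~2.1 of \cite{niu} asserts the same rates whenever $\Pi\ge f(\Delta)$. However, $f(\Delta)=0$ says only that an optimal test channel preserves the law of one letter. Preserving the law of a block can still require common randomness, as is known for $\Pi=0$ from \cite{saldi,wagner}.

\begin{prop}\label{prop:counter}
Let $X$ be uniform on $\{-1,1\}$, let $Z$ be constant, and let $D$ be the Hamming distortion. For $0\le\Pi\le\frac1{10}$, the tuple $(\frac15,0,\frac14,\Pi)$ lies in $\cR^{(s)+}$ but is not achievable for strong perception.
\end{prop}
\begin{IEEEproof}
At distortion $\frac14$, the binary symmetric channel attains the rate-distortion function $1-h(\frac14)<0.19$, where $h$ is the binary entropy. Its output is uniform. So $f(\frac14)=0$, and the tuple lies in $\cR^{(s)+}$.

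Suppose that it is achievable. Applying Property~1 to the whole output block gives a code of the same size, with $Y^n$ exactly uniform and distortion at most $0.35+2\epsilon$. For this code, put $a=\E[X_T|U]$ and $b=\E[Y_T|U]$. Property~3 gives $\frac12\E a^2\le I(X_T;U)\ln2$ and $\frac12\E b^2\le I(Y_T;U)\ln2$. By conditional independence, \eqref{eq:c1} and \eqref{eq:c2},
\begin{align*}
0.3-4\epsilon\le\E[X_TY_T]=\E[ab]&\le\tfrac12\E a^2+\tfrac12\E b^2\\
&\le(0.4+3\epsilon)\ln2.
\end{align*}
This fails for small $\epsilon$, because $0.4\ln2<0.28$.
\end{IEEEproof}

The only obstruction is a shortage of common randomness. If $f(\Delta)=0$, apply Theorem~\ref{thm:ach}(c) with $U=Y$ to an optimal channel that has $P_Y=P_X$. It shows that a tuple in $\cR^{(s)+}$ is achievable as soon as $R+R_0\ge H(Y|Z)$.

\section{Conclusion}
For finite alphabets, the achievability theorem of \cite{niu}, with the necessary correction to $\cR^{(s)+}$, follows from one greedy construction and one coupling. The two rate constraints come from the two sides of \eqref{eq:cell}. Each message covers enough of the source that few messages are needed, and little enough that no output is overloaded. Soft covering can be avoided because an average distortion tolerates changes to a small fraction of the letters. Channel synthesis constrains the joint law of $(X^n,Y^n)$ and has no such tolerance, so we make no claim about it.

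\end{document}
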